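# Purity Is Not Required: Finite-Sample Label Validity from a Contaminated Lower Tail

Claude

*Autonomous unpublished manuscript*

## Abstract

Selecting valid crowd labels requires knowing how much support an invalid label attracts, and this must be learned from a table that mixes the two kinds. The existing guarantee first extracts a *pure* set of invalid labels. For $n$ Poisson counts, a fixed share of them valid, that guarantee is vacuous until the valid mean reaches about $2\log n$. We replace purity by an upper confidence envelope for the null intensity. The envelope needs no separation between valid and invalid labels, and it yields finite-sample false discovery rate (FDR) control without sample splitting. If valid means exceed the null mean by an unknown gap $\Delta$, its error is at most

$$\exp\Big\{-2\int_0^{\sqrt\Delta}\sqrt{(\log n-\pi^2y^2)_+}\,dy+O(\sqrt{\log n})\Big\}.$$

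This reaches $n^{-1/2+o(1)}$ at $\Delta=\pi^{-2}\log n$. We prove that the exponent is optimal unless $\Delta/\log n$ lies between $1/(4+\pi^2)$ and $1/\pi^2$. For bounded gaps, including zero, we find the minimax error up to constants. Even with no gap, the procedure retains the discoveries of an oracle that knows the null and works at an asymptotically equal level.

## 1 Introduction

When several labels can be right for one object, aggregation becomes a selection problem. Anonymous (2026), abbreviated TNC below, treats each object–label pair as a hypothesis and releases pairs by a weighted Benjamini–Hochberg (WBH) rule. No pair is known to be invalid, so the null distribution has to be learned from the same table.

TNC learns it by screening. Its main theorem (their Theorem 2) states that a lower-tail screen retains only null pairs with probability at least $1-\delta-\varepsilon_{\rm sep}$. Here $\varepsilon_{\rm sep}$ is a union bound over all valid pairs. A truncated likelihood is then fitted to the retained pairs, and the resulting $p$-values are shown to be asymptotically valid.

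The term $\varepsilon_{\rm sep}$ grows with the table. At three votes per object, it is at least one as soon as eight pairs are valid. A better screen cannot repair this in general: at a fixed gap, every large screen is impure with overwhelming probability. A guarantee that improves with the size of the table must therefore tolerate contamination.

### 1.1 Our Contributions

We calibrate by finding the largest noise level compatible with the observed histogram of counts. This envelope covers the true intensities with probability $1-\delta-\varepsilon$ (Theorem 2). In TNC's setting $\varepsilon\le\varepsilon_{\rm sep}$. If valid counts are Poisson with at least their null means, then $\varepsilon=0$ however much the two groups overlap.

For Poisson counts, we bound the envelope's error at every gap and give matching lower bounds outside one narrow window (Theorems 2 and 4). Both bounds come from an explicit solution of an obstacle problem in the complex plane.

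Finally, a small random enlargement of the envelope lets the same counts serve for calibration and testing. The FDR is at most $q+\varepsilon$ at every sample size (Theorem 3).

### 1.2 Related Work

**Empirical nulls.** Fitting the null on a region presumed free of signal goes back to Efron (2004); Schwartzman (2008) treats exponential families. Apart from TNC, the closest work is Carpentier et al. (2021). They find minimax rates for a Gaussian null mean under one-sided contamination, and control the FDR up to a remainder of order $n^{-1/16}\log n$. Roquain & Verzelen (2022) determine when oracle BH can be mimicked under an unknown Gaussian null, and our power comparison is modeled on theirs. Other Gaussian results include Kotekal & Gao (2024), Wang et al. (2026), and the asymptotic FDR guarantee of Kim et al. (2026).

**Contaminated counts.** Cho et al. (2025) give optimal binomial and Poisson intervals under arbitrary contamination, where a fixed contamination share precludes consistency. Miao et al. (2021) estimate a boundedly supported Poisson mixing distribution in Wasserstein distance. We know of no earlier determination of how the error for a Poisson null depends on the gap.

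**Borrowed tools.** Optimizing a functional over a confidence ball is the approach of Donoho (1988), used for mixtures by Brennan et al. (2020) and Ignatiadis & Wager (2022). Our oscillating test functions play the role of the Chebyshev polynomials in Carpentier et al. (2021). Combining duality with complex analysis for lower bounds follows Polyanskiy & Wu (2019). Maximizing $p$-values over a confidence set follows Berger & Boos (1994). Leave-one-out rejection counts are standard in FDR proofs; see Fithian & Lei (2022).

## 2 Problem Formulation

Let $\mathcal H$ be a family of $H\ge2$ object–label pairs, with invalid (null) pairs $\mathcal H_0$ and valid pairs $\mathcal H_1$. Pair $h$ has a support count $S_h$ and an unknown null intensity $\lambda_h>0$, the mean support it would receive if invalid. Write $P_\mu(s)=e^{-\mu}\mu^s/s!$. A released set $\widehat{\mathcal R}$ has

$$\mathrm{FDR}=\mathbb E\,\frac{|\widehat{\mathcal R}\cap\mathcal H_0|}{|\widehat{\mathcal R}|\vee1}.$$

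We pool pairs through a fixed partition of $\mathcal H$ into *cells*. For a known $\eta\in[0,1]$, we require

$$\lambda_j\le(1+\eta)\lambda_h\quad\text{whenever $j$ and $h$ share a cell.}\tag{1}$$

In TNC's regression, $\log\lambda_h$ depends on the label, the annotation depth, and a similarity in $[-1,1]$. Suppose its slope in the similarity is at most $R$ in absolute value. Then (1) holds if we group by label, depth, and similarity intervals of length $\log(1+\eta)/R$. We make no other use of the regression form.

### 2.1 Why Large Tables Call for Impure Calibration

TNC thins each count to $S_h^{\rm fit}\sim\mathrm{Bin}(S_h,1/2)$. With $\theta_h\ge0$ a lower quantile of the expected supports of $h$'s object, its failure term is

$$\varepsilon_{\rm sep}=\sum_{h\in\mathcal H_1}\Pr(S_h^{\rm fit}\le\theta_h/2).$$

**Proposition 1 (Limits of purity).**

*(a) We always have $\varepsilon_{\rm sep}\ge\sum_{h\in\mathcal H_1}\mathbb E\,2^{-S_h}$. This sum is at least $|\mathcal H_1|2^{-M}$ if all counts are at most $M$. It equals $|\mathcal H_1|e^{-\mu/2}$ if valid counts are $\mathrm{Pois}(\mu)$.*

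*(b) Let pairs be independently null with probability $\alpha\in(0,1)$. Let the counts be independent, $\mathrm{Pois}(\lambda)$ if null and $\mathrm{Pois}(\lambda+\Delta)$ if valid, with $\Delta\ge0$. Every screen $\widehat{\mathcal N}$, randomized or not, satisfies*

$$\Pr\big(\widehat{\mathcal N}\subseteq\mathcal H_0,\ |\widehat{\mathcal N}|\ge k\big)\le\Big(1+\frac{1-\alpha}{\alpha}e^{-\Delta}\Big)^{-k}.$$

For fixed $\alpha$ and $\lambda$, TNC's theorem thus needs $\Delta\ge(2-o(1))\log H$. No screen can be pure with substantial probability while keeping more than $O(e^\Delta)$ pairs.

Some condition on the shape of valid counts must replace purity. For nearby $\lambda\ne\lambda'$, the function $\alpha\max(P_\lambda,P_{\lambda'})$ has mass below one. Put the remaining mass at a very large count. The result is compatible with either null at share $\alpha$, and the valid mean is as large as desired. Separation of means alone therefore does not identify the null.

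## 3 Calibrated Envelopes and FDR Control

The method has three steps. *Localize:* place a confidence ball around each cell's histogram. *Bound:* find the largest noise level compatible with the ball. *Select:* apply WBH to $p$-values computed at that level.

### 3.1 Null Calibration Without Screening

Let $\mathcal F(\ell)$ be the set of count distributions allowed at noise level $\ell\ge0$. The user chooses one of two families:

$$\mathcal F^{\rm Pois}(\ell)=\Big\{\int P_\mu\,dQ(\mu): Q\text{ is a probability measure on }[\ell,\infty)\Big\},$$

$$\mathcal F^{(t)}(\ell)=\{f:(s+1)f(s+1)\ge\ell f(s)\text{ for }s=0,\dots,t\}.$$

Both are convex, shrink as $\ell$ grows, and contain $P_\ell$. The second is larger. It constrains only the lower tail, through the ratio of Robbins (1956).

**Assumption (Lower-tail dominance).** Condition (1) holds, and there is a latent variable $V$ with the following properties.

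I. **Conditional independence.** Given $V$, the counts are independent, and $S_h\sim\mathrm{Pois}(\lambda_h)$ for $h\in\mathcal H_0$.

II. **Dominance.** With probability at least $1-\varepsilon$, the conditional law of every valid count $S_h$ lies in $\mathcal F(\lambda_h)$.

Three cases illustrate the assumption.

- *Poisson counts.* Valid counts are conditionally Poisson, with arbitrarily dependent means $\mu_h(V)\ge\lambda_h$. Then $\varepsilon=0$ for both families.
- *Few annotators.* Valid counts are sums of conditionally independent votes, with conditional mean at least $\lambda_h$. Then $\varepsilon=0$ for $\mathcal F^{(0)}$, because either $f(0)=0$ or $f(1)/f(0)$ is the sum of the vote odds.
- *TNC's setting.* Valid counts have an arbitrary joint law, independent of the null counts. Take $V$ to be the valid counts themselves. A point mass above $t$ belongs to every $\mathcal F^{(t)}(\ell)$. Hence $\varepsilon\le\varepsilon_{\rm sep}$ for any $t\le\min_h\theta_h/2$, and in particular for $t=0$.

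**The envelope.** Fix $\delta\in(0,1)$ and put $J=\lceil\delta^{-1}\log H\rceil$. For a cell $A$ of size $n$, let $\hat f_A$ be the empirical distribution of its counts. For $m=0,\dots,J$ and $h\in A$, define

$$\tau_{A,m}=\frac{1+\sqrt{\log(H/\delta)}}{\sqrt n}+\frac{\sqrt2\,m}{n},$$

$$U_A^m=\sup\{\ell\ge0:\|f-\hat f_A\|_2\le\tau_{A,m}\text{ for some }f\in\mathcal F(\ell)\},\qquad \hat\lambda_h^m=(1+\eta)U_A^m,\tag{2}$$

with $\sup\varnothing=0$. Checking a given $\ell$ is a convex least-squares problem. Neither the gap nor the null share is an input.

For a given cell, write $\tau=\tau_{A,J}$, $L=\log\tau^{-2}$ and $\lambda_+=\max_{j\in A}\lambda_j$. If $H\le n^{O(1)}$ and $\delta\ge n^{-1/2}$, then $L=\log n-O(\log\log n)$. Define

$$\mathsf r(L,\Delta)=\Big(\Delta+\frac1L\Big)e^{-2\sqrt{\Delta L}},\qquad \mathsf E(L,\Delta)=2\int_0^{\sqrt\Delta}\sqrt{(L-\pi^2y^2)_+}\,dy .$$

**Theorem 2 (Calibration without purity).** *Under lower-tail dominance, with probability at least $1-\delta-\varepsilon$, the following hold for all cells $A$, all $h\in A$ and all $m\le J$.*

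*(a) Coverage: $\hat\lambda_h^m\ge\lambda_h$.*

*(b) For $\mathcal F=\mathcal F^{(t)}$, put*

$$F_A=\frac1n\sum_{j\in A}\Pr(S_j\le t\mid V),\qquad b_A=\frac1n\sum_{j\in A\cap\mathcal H_1}\mathbb E[S_j\mathbb 1\{S_j\le t+1\}\mid V].$$

*Whenever the denominator is positive,*

$$U_A^m-\lambda_+\le\frac{b_A+2\tau\sqrt{t+1}\,(t+1+\lambda_+)}{F_A-2\tau\sqrt{t+1}}.$$

*For the remaining parts, take $\mathcal F=\mathcal F^{\rm Pois}$ and fix $B\ge1$. Suppose that $\lambda_+\le B$ and at least $n/B$ pairs of $A$ are null. Suppose also that each valid count in $A$ is conditionally Poisson with mean $\mu_j\ge\lambda_j+\Delta$. There are $C$ and $L_0$, depending only on $B$, such that for $L\ge L_0$:*

*(c) if $0\le\Delta\le B$, then $\hat\lambda_h^m-\lambda_h\le C\{\eta+\mathsf r(L,\Delta)\}$;*

*(d) for every $\Delta\ge0$, $\hat\lambda_h^m-\lambda_h\le e^{C\sqrt L}\{\eta+e^{-\mathsf E(L,\Delta)}\}$.*

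Part (b) charges for the *fraction* of pairs that contaminate the lower tail, whereas purity fails at the first such pair. In TNC's setting with $t=0$, we have $\mathbb E\sum_A|A|b_A\le2\varepsilon_{\rm sep}$. Parts (c) and (d) give consistency even when a fixed fraction of the lower tail is valid.

### 3.2 Weighted FDR Control on the Full Table

Let $T_\lambda(s)=\Pr\{\mathrm{Pois}(\lambda)\ge s\}$, with $T_\infty\equiv1$. Using independent uniform variables $\xi_h$, set

$$p_h(\lambda)=\xi_hT_\lambda(S_h)+(1-\xi_h)T_\lambda(S_h+1).$$

The oracle $p$-value $p_h^*=p_h(\lambda_h)$ is uniform under the null.

Fix weights $w_h>0$ that sum to $H$ and depend only on the design. WBH at level $q$ (Genovese et al., 2006) finds the largest $k$ for which at least $k$ pairs satisfy $p_h\le qw_hk/H$, and releases those pairs.

Our procedure draws $m$ uniformly from $\{1,\dots,J\}$, independently of everything else. It then runs WBH once, on the values $p_h(\hat\lambda_h^m)$, at level $q'=q-2\delta>0$.

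**Theorem 3 (Finite-sample control and oracle comparison).**

*(a) Under lower-tail dominance, $\mathrm{FDR}\le q+\varepsilon$.*

*(b) Let $B\ge1$ and $\zeta\in[0,1]$. Let $\mathcal C$ be any set of pairs with $\lambda_h\le B$, $w_h\ge1/B$ and $\hat\lambda_h^m\le(1+\zeta)\lambda_h$. Put $s_H=\min\{s:T_{2B}(s)\le q'/(BH)\}$. Then $\widehat{\mathcal R}$ contains every pair released by WBH at level $q'e^{-\zeta s_H}$, run with $p_h^*$ on $\mathcal C$ and $+\infty$ elsewhere.*

Part (a) requires no gap, null share, or minimum cell size.

## 4 Theoretical Evaluation

We assess these guarantees through three questions. **(Q1)** Can another method calibrate more accurately? **(Q2)** How much separation is saved? **(Q3)** What does calibration cost in discoveries?

**Q1: Lower bounds.** Consider one cell of $n$ independent Poisson counts. Let $\mathcal M(\lambda)$ contain the mean vectors with at least $\alpha n$ entries equal to $\lambda$ and all other entries at least $\lambda+\Delta$.

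**Theorem 4 (Limits of calibration).** *Fix $\alpha\in(0,1)$, $B\ge1$ and $\lambda_0\in(0,B]$, and let $L=\log n$. There are $c,C>0$ such that the following holds for large $n$. Every estimator $\tilde\lambda$, even one that knows $\alpha$ and $\Delta$, satisfies*

$$\sup_{\lambda\in[\lambda_0,\lambda_0+1]}\ \sup_{\mu\in\mathcal M(\lambda)}\Pr_\mu\big(|\tilde\lambda-\lambda|\ge x/2\big)\ge\frac13$$

*in each of these cases:*

*(a) $0\le\Delta\le B$ and $x=c\,\mathsf r(L,\Delta)$;*

*(b) $\Delta\ge0$, $\lambda_0+1+\Delta\le L/(4+\pi^2)$ and $x=\exp\{-\mathsf E(L,\Delta)-C\sqrt L\}$.*

**Q2: Separation.** Take one cell with $\eta=0$, a fixed intensity, a fixed null share in $(0,1)$, and fixed $\delta$. For $\Delta=\kappa\log n$, Theorem 2(d) gives error $n^{-\mathsf E(1,\kappa)+o(1)}$, where

$$\mathsf E(1,\kappa)=\frac{\vartheta+\sin\vartheta\cos\vartheta}{\pi},\qquad \vartheta=\arcsin\min\{\pi\sqrt\kappa,1\}.$$

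| Gap | TNC's purity bound | Error of the envelope | Optimality |
|---|---|---|---|
| $\Delta=0$ | inapplicable | $O(1/\log n)$ | up to constants |
| fixed $\Delta>0$ | vacuous | $O(e^{-2\sqrt{\Delta\log n}})$ | up to constants |
| $1\ll\Delta\ll\log n$ | vacuous | $e^{-(2+o(1))\sqrt{\Delta\log n}}$ | exact exponent |
| $0<\kappa<\frac1{4+\pi^2}$ | vacuous | $n^{-\mathsf E(1,\kappa)+o(1)}$ | exact exponent |
| $\frac1{4+\pi^2}\le\kappa<\frac1{\pi^2}$ | vacuous | $n^{-\mathsf E(1,\kappa)+o(1)}$ | exponent within $0.037$ |
| $\kappa\ge\frac1{\pi^2}$ | vacuous for $\kappa<2$ | $n^{-1/2+o(1)}$ | exact exponent |

The last two rows use $\mathsf E(1,1/(4+\pi^2))>0.463$ and the parametric bound $n^{-1/2}$, which applies even when all pairs are null. The envelope reaches the parametric exponent at a gap $2\pi^2\approx20$ times smaller than TNC's theorem needs to be informative.

**Q3: Discoveries.** Fix $q$ and take $\delta=\eta=1/\log H$. Suppose the counts are Poisson, the intensities lie in $[1/B,B]$, and $w_h\ge1/B$. Let $\mathcal C$ be the union of the cells with at least $H^{1/B}$ pairs and null share at least $1/B$.

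Theorem 2(c) with $\Delta=0$ gives $\zeta=O(1/\log H)$. Since $T_{2B}(s)\le(2B)^s/s!$, we have $s_H=O(\log H/\log\log H)$. So with probability at least $1-\delta$, we release everything that the oracle on $\mathcal C$ releases at level

$$q\,\{1-O(1/\log\log H)\}.$$

This holds with no separation, while the FDR is at most $q$ for every $H$ at which $q'>0$.

## 5 Discussion

Calibrating the null is much easier than identifying null pairs. A pure screen of nearly full size needs a gap of about $\log n$. Near-parametric calibration needs about a tenth of that, and consistent calibration needs none.

The results have limits. We do not determine the exact exponent for $1/(4+\pi^2)<\kappa<1/\pi^2$. Theorem 2(c,d) assumes conditionally Poisson valid counts and a positive null share in each cell of interest, where TNC assumes one in each object. The lower bounds allow unbounded valid means. The method needs the tolerance $\eta$, and it does not pool across cells, so a correct regression fitted to a pure screen can converge faster. Finally, validity holds at every sample size, but the envelope may be very conservative in small cells. We report no experiments.

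## References

Anonymous. Three is not a crowd: A decision theory for label validity. Submission to ICLR 2027, 2026.

R. L. Berger and D. D. Boos. P values maximized over a confidence set for the nuisance parameter. *JASA*, 89, 1994.

J. Brennan, R. K. Vinayak, and K. Jamieson. Estimating the number and effect sizes of non-null hypotheses. *ICML*, 2020.

A. Carpentier, S. Delattre, E. Roquain, and N. Verzelen. Estimating minimum effect with outlier selection. *Annals of Statistics*, 49, 2021.

M. Cho, Y. Luo, and C. Gao. Robust confidence intervals for a binomial proportion: Local optimality and adaptivity. arXiv:2509.05568, 2025.

D. L. Donoho. One-sided inference about functionals of a density. *Annals of Statistics*, 16, 1988.

B. Efron. Large-scale simultaneous hypothesis testing: The choice of a null hypothesis. *JASA*, 99, 2004.

W. Fithian and L. Lei. Conditional calibration for false discovery rate control under dependence. *Annals of Statistics*, 50, 2022.

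C. Genovese, K. Roeder, and L. Wasserman. False discovery control with p-value weighting. *Biometrika*, 93, 2006.

L. Hörmander. *An Introduction to Complex Analysis in Several Variables*. North-Holland, 3rd edition, 1990.

N. Ignatiadis and S. Wager. Confidence intervals for nonparametric empirical Bayes analysis. *JASA*, 117, 2022.

K. Kim, J. Kim, and J. Park. Empirical null estimation via adaptive shifting and tail reconstruction for large-scale multiple testing. arXiv:2611.30122, 2026.

S. Kotekal and C. Gao. Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350, 2024.

C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

Z. Miao, W. Kong, R. K. Vinayak, W. Sun, and F. Han. Fisher–Pitman permutation tests based on nonparametric Poisson mixtures with application to single cell genomics. arXiv:2106.03022, 2021.

Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

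H. Robbins. An empirical Bayes approach to statistics. *Third Berkeley Symposium*, 1956.

E. Roquain and N. Verzelen. False discovery rate control with unknown null distribution: Is it possible to mimic the oracle? *Annals of Statistics*, 50, 2022.

A. Schwartzman. Empirical null and false discovery rate inference for exponential families. *Annals of Applied Statistics*, 2, 2008.

Q. Wang, S. Chai, and C. Gao. Adaptive confidence intervals in Efron's Gaussian two-groups model. arXiv:2604.26992, 2026.

## A Notation Summary

Constants $C$ may change between lines. They depend only on $B$, and also on $\alpha$ in the lower bounds. We put $\mu_j=\lambda_j$ for null pairs, and

$$\Omega(z)=|z|-\operatorname{Re}z=2(\operatorname{Im}\sqrt z)^2,\qquad \operatorname{sinc}w=\frac{\sin w}{w}.$$

An even entire function of $\sqrt z$ is entire in $z$. For $b\ge0$ we use

$$2(\operatorname{Im}\sqrt{z-b})^2\le\Omega(z)+2b,\qquad|\operatorname{sinc}w|\le e^{|\operatorname{Im}w|}\min\{1,1/|w|\}.\tag{3}$$

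## B Additional Background and Theoretical Results

Beyond textbook analysis and probability, we use two results.

**Bounded differences** (McDiarmid, 1989). Suppose changing one of $n$ independent inputs changes $X$ by at most $c$. Then $\Pr(X>\mathbb EX+t)\le e^{-2t^2/(nc^2)}$ for $t>0$.

**Hörmander's theorem** (Hörmander, 1990, Theorem 4.4.2). Suppose $\phi$ is subharmonic on $\mathbb C$ and $\int|g|^2e^{-\phi}<\infty$. Then $\partial v/\partial\bar z=g$ has a locally square-integrable solution with

$$\int|v|^2e^{-\phi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\phi}.$$

### B.1 Test Functions for Poisson Mixtures

**Lemma 5.** *Let $G$ be entire, real on $\mathbb R$, and nonnegative on $[\ell,\infty)$. Suppose $|G(z)|\le K(1+|z|)^{-2}e^{\Omega(z)}$ on $\mathbb C$. If $n^{-1}\sum_jG(\mu_j)<-6\tau K$, then every $f\in\mathcal F^{\rm Pois}(\ell)$ satisfies $\|f-n^{-1}\sum_jP_{\mu_j}\|_2>2\tau$.*

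*Proof.* Let $g(s)$ be the $s$th derivative of $e^zG(z)$ at zero, so that $\sum_sg(s)P_\mu(s)=G(\mu)$. For $s\ge1$, Cauchy's estimate on $|z|=s$ and $s!\le e\sqrt s\,(s/e)^s$ give $|g(s)|\le eK(1+s)^{-3/2}$. This bound also holds at $s=0$, so $\|g\|_2\le3K$. Now $\langle g,f\rangle\ge0$, while $\langle g,n^{-1}\sum_jP_{\mu_j}\rangle<-6\tau K$. Apply Cauchy–Schwarz. □

### B.2 The Extremal Potential

A useful test function is large near the null mean, small at all valid means, and within the growth limit of Lemma 5. The next lemma constructs the ideal profile for its logarithm.

Let $L\ge1$, $0<d<L/\pi^2$ and $k=\pi^2d/L$. On the strip $|\operatorname{Re}\omega|\le\pi/2$, define the holomorphic functions

$$Z(\omega)=\frac{L\omega^2}{\pi^2}\Big(\frac{k}{\sin^2\omega}-1\Big),\qquad W(\omega)=\frac L\pi\Big(2\omega+k\cot\omega-\frac{k\omega}{\sin^2\omega}\Big).$$

Here $Z$ is even and $W$ is odd. Let $\Gamma=Z(\pi/2+i\mathbb R)$, and let $D$ be the component of $\mathbb C\setminus\Gamma$ containing zero.

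**Lemma 6.**

*(i) On $i\mathbb R$, $Z$ has range $[d,\infty)$ and $\operatorname{Re}W=0$. On $\pi/2+i\mathbb R$, we have $|Z|\ge(L-\pi^2d)/4$ and $\operatorname{Re}W=L/2+\Omega(Z)$. Between these lines, $\operatorname{Re}W\ge0$.*

*(ii) Each $z\in D$ has exactly the preimages $\pm\omega$ in the open strip, for some $\omega$ with*

$$4L|\omega|^2/\pi^4\le|z-d|\le2L|\omega|^2/\pi^2.$$

*(iii) Put $u(z)=\operatorname{Re}W(\omega)$ on $D$, choosing $\operatorname{Re}\omega\ge0$. Put $u=L/2+\Omega$ off $D$. Then $u$ is continuous, subharmonic, and symmetric under conjugation, with*

$$u=0\text{ on }[d,\infty),\qquad u(0)=\mathsf E(L,d),\qquad 0\le u\le L/2+\Omega .$$

*Its oscillation on any disc of radius $r$ is at most $C_r\sqrt L$, where $C_r$ depends only on $r$.*

*Proof.* **Step 1 (derivatives).** Put

$$h_0=\frac1{\sin^2\omega}-\frac1{\omega^2}=\sum_{j\ne0}\frac1{(j\pi-\omega)^2},\qquad h_1=\frac{1-\omega\cot\omega}{\sin^2\omega}=\sum_{j\ne0}\frac{j\pi}{(j\pi-\omega)^3}.$$

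The second series follows from $h_1=h_0+\omega h_0'/2$. Each term is bounded in modulus by its value at $\operatorname{Re}\omega$. Both sums are even and convex on $[-\pi/2,\pi/2]$. Hence $|h_0|\le h_0(\pi/2)=1-4/\pi^2$ and $|h_1|\le h_1(\pi/2)=1$ on the strip. Direct calculation gives

$$Z=d-\frac{L\omega^2}{\pi^2}(1-kh_0),\qquad Z'=-\frac{2L\omega}{\pi^2}(1-kh_1),\qquad \frac{W'}{Z'}=-\frac\pi\omega.\tag{4}$$

This proves the inequalities in (ii). It also shows that $Z'$ vanishes only at zero.

**Step 2 (boundary values).** By (4), $Z(iy)$ increases from $d$ to $\infty$ for $y\ge0$. Also, $W(iy)$ is imaginary. For $\omega=\pi/2+iy$,

$$Z=-\frac{L\omega^2}{\pi^2}\Big(1-\frac k{\cosh^2y}\Big),\qquad \Omega(Z)=\frac L2\Big(1-\frac k{\cosh^2y}\Big)=\operatorname{Re}W-\frac L2 .$$

Between the two lines, $\operatorname{Re}W$ is bounded and harmonic, so it is nonnegative by the maximum principle. This proves (i).

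**Step 3 (inversion).** Along $\Gamma$, $\arg Z=\pi+2\arg\omega$ increases through $(0,2\pi)$. Thus $\Gamma$ is a smooth polar graph, and $D$ is star-shaped and contains $[0,\infty)$.

Consider the rectangle $|\operatorname{Re}\omega|\le\pi/2$, $|\operatorname{Im}\omega|\le Y$. Its top edge maps to points $LY^2/\pi^2+O(Y)$, which close the image of its right edge into a loop. The other two edges repeat this loop, by evenness. For fixed $z\notin\Gamma$ and large $Y$, the loop winds once around $z$ if $z\in D$, and zero times otherwise. The argument principle gives (ii).

**Step 4 (subharmonicity).** The function $u$ is continuous, nonnegative, and harmonic on $D\setminus[d,\infty)$. It vanishes on $[d,\infty)$, so the sub-mean inequality holds there. It is convex off $\overline D$.

On $\Gamma$ the two definitions of $u$ agree. So do their gradients, since

$$2\partial_z\Omega=\bar z/|z|-1=-\bar\omega/\omega-1=-\pi/\omega=W'/Z'.$$

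The distributional Laplacian therefore has no singular part on $\Gamma$, and $u$ is subharmonic.

At $\vartheta=\arcsin\sqrt k$ we have $Z=0$ and $W=L(\vartheta+\sin\vartheta\cos\vartheta)/\pi=\mathsf E(L,d)$.

On $D\setminus[d,\infty)$ we have $|\nabla u|=\pi/|\omega|\le\sqrt{2L/|z-d|}$, and off $D$ we have $|\nabla u|\le2$. Integrating along segments gives the oscillation bound.

**Step 5 (the upper obstacle).** For $r\ge0$ with $-r\in D$, the preimage $\omega$ lies in $[\vartheta,\pi/2)$. Hence $\frac{d}{dr}u(-r)=\pi/\omega\ge2$. Since $u(-r)=L/2+2r$ from $\Gamma$ onward, we get $u(-r)\le L/2+2r$ for all $r\ge0$.

Next let $\operatorname{Re}w>0$, with $w^2\in D$ nonreal. By symmetry, assume its preimage $\omega$ lies in the open first quadrant. Then so does $\sin\omega$. Hence $(\pi w/\omega)^2=L(k/\sin^2\omega-1)$ lies in the lower half-plane, and $w/\omega$ lies in the second or fourth quadrant. The second would force $\operatorname{Re}w<0$. Therefore

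$$\frac{\partial u(w^2)}{\partial\operatorname{Re}w}=-2\pi\operatorname{Re}(w/\omega)<0.$$

Off $D$ this derivative is zero. Writing $y=\operatorname{Im}w\neq0$, we conclude that

$$u(w^2)\le u(-y^2)\le L/2+2y^2=L/2+\Omega(w^2).$$

Continuity covers $y=0$. □

### B.3 From Analytic Bounds to Indistinguishable Tables

Fix $\beta>0$. Let $Q=\sum_{j\ge0}\frac{1}{(j+1)(j+2)}\delta_{\beta\vee j}$ and $f_Q=\int P_\mu\,dQ$. For a finitely supported real sequence $g$, put

$$G(z)=\sum_sg(s)P_z(s),\qquad\|g\|_*=\max\Big\{\sup_{\mu\ge\beta}|G(\mu)|,\ \Big(\frac1n\sum_sf_Q(s)g(s)^2\Big)^{1/2}\Big\}.$$

**Lemma 7.**

*(i) If $\|g\|_*\le1$, then $|G(z)|\le\sqrt n\,(|z|+2)e^{\Omega(z)}$ for $|z|\ge\beta$. The bound holds for all $z$ after multiplication by $e^{\beta/2}$.*

*(ii) There is $\epsilon_0=\epsilon_0(\alpha)>0$ with the following property. Suppose $x\in(0,1]$, $\beta\ge\lambda_0+x+\Delta$ and $\theta\in[1-\epsilon_0,1]$. Suppose also that*

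$$|\theta G(\lambda_0)-G(\lambda_0+x)|\le\epsilon_0\|g\|_*\quad\text{for all }g.\tag{5}$$

*Then the inequality of Theorem 4 holds for this $x$ and all $n\ge n_0(\alpha)$.*

*Proof.* (i) Let $r=|z|\ge\beta$. Unimodality of $P_\mu(s)$ in $\mu$ gives

$$P_r(s)\le P_{\beta\vee s}(s)\le(s+1)(s+2)f_Q(s).$$

Thus $\sum_sP_r(s)^2/f_Q(s)\le r^2+4r+2\le(r+2)^2$. Now use $|P_z(s)|=e^{\Omega(z)}P_r(s)$ and Cauchy–Schwarz. For $r<\beta$, start instead from $P_r\le e^\beta P_\beta$.

(ii) Embed $g$ as $(G,g/\sqrt n)$ in $C_0([\beta,\infty))\times L^2(f_Q)$, with the maximum norm. The Hahn–Banach and Riesz theorems give a signed measure $\sigma$ on $[\beta,\infty)$ and a sequence $\psi$ such that

$$\theta P_{\lambda_0}-P_{\lambda_0+x}=\int P_\mu\,d\sigma+\frac{\psi f_Q}{\sqrt n},\qquad\|\sigma\|+\|\psi\|_{L^2(f_Q)}\le\epsilon_0 .$$

With $\iota=(1-\alpha)/2$, define

$$\nu_0=\theta\delta_{\lambda_0}+\sigma^-+\iota Q,\qquad\nu_1=\delta_{\lambda_0+x}+\sigma^++\iota Q .$$

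Their Poisson mixtures $f_0,f_1$ differ by $\psi f_Q/\sqrt n$, and both are at least $\iota f_Q$. Hence $\|\sqrt{f_0}-\sqrt{f_1}\|_2^2\le\epsilon_0^2/(4\iota n)$. Since $f_1$ has mass at least one, normalizing at most doubles this distance. The $n$-fold products of the normalized mixtures are therefore within total variation $\epsilon_0/\sqrt\iota$.

Choose $\epsilon_0$ so that $\epsilon_0/\sqrt\iota\le1/10$ and $(1-\epsilon_0)/(1+\epsilon_0+\iota)>\alpha$. Draw the $n$ means independently from the normalized $\nu_0$ or $\nu_1$. By Hoeffding's inequality, they lie in $\mathcal M(\lambda_0)$ or $\mathcal M(\lambda_0+x)$, respectively, with probability $1-o(1)$. Under one of the two priors, any estimator errs by at least $x/2$ with probability at least $9/20$. Subtracting $o(1)$ leaves at least $1/3$. □

## C Proofs of Theoretical Results

**Proof of Proposition 1.** For (a), use $\Pr(S_h^{\rm fit}=0)=\mathbb E2^{-S_h}$. For (b), condition on the counts and the screen's randomness. The validity indicators are then independent, with odds

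$$\frac{1-\alpha}\alpha e^{-\Delta}(1+\Delta/\lambda)^{S_h}\ge\frac{1-\alpha}\alpha e^{-\Delta}.$$

Multiply the null probabilities over the retained pairs. □

**Proof of Theorem 2.** Let $\bar f_A$ be the average conditional law of the counts in $A$. Given $V$, we have $\mathbb E\|\hat f_A-\bar f_A\|_2^2\le1/n$. Changing one count moves $\hat f_A$ by at most $\sqrt2/n$. Bounded differences and a union bound show that, with probability at least $1-\delta$,

$$\|\hat f_A-\bar f_A\|_2\le\tau_{A,0}\quad\text{for all cells }A.$$

We work on the intersection of this event with the dominance event. On it, every $f$ feasible in (2) satisfies

$$\|f-\bar f_A\|_2\le2\tau.\tag{6}$$

*Part (a).* Convexity and nesting give $\bar f_A\in\mathcal F(\min_A\lambda_j)$. Hence $U_A^m\ge\min_A\lambda_j$, and (1) gives the claim.

*Part (b).* Let $f\in\mathcal F^{(t)}(\ell)$ be feasible. Sum its defining inequalities, and use (6) together with $sP_\lambda(s)=\lambda P_\lambda(s-1)$. This gives

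$$\ell\,(F_A-2\tau\sqrt{t+1})\le\sum_{s\le t+1}sf(s)\le\lambda_+F_A+b_A+2\tau(t+1)^{3/2}.$$

Rearranging proves (b).

For (c) and (d), we apply Lemma 5 at $\ell=\lambda_++x$. When its hypothesis holds, (6) and nesting give $U_A^m\le\ell$. Then (1) gives

$$\hat\lambda_h^m-\lambda_h\le3B\eta+2x.\tag{7}$$

*Part (c).* Set

$$c=\sqrt L-4,\quad d=(\Delta-B\eta-10B/L)_+,\quad y=\sqrt d,\quad\rho=\frac{4d}{\sinh^2(cy)},\quad x=2B\rho,$$

with $\rho=4/c^2$ if $d=0$. For large $L$ we have $\rho\le4/c^2\le5/L$, so $x\le10B/L$. With $w=\sqrt{z-\ell-d}$, define

$$\varphi(z)=\frac1{\cosh(cy)}\int_0^c\cosh(ty)\cos(tw)\,dt,\qquad G(z)=(z-\ell)\varphi(z)^2\operatorname{sinc}^6w .$$

Then $G\ge0$ on $[\ell,\infty)$ and $G\le0$ on $(-\infty,\ell]$. Integration gives

$$(z-\ell)\varphi(z)=w\sin(cw)+y\tanh(cy)\cos(cw).$$

For real $w$, the square of the right side is at most $w^2+y^2=z-\ell$. Thus $G\le1$ on $[\ell+d,\infty)$. If $d>0$, every valid mean lies in that interval, because $\mu_j\ge\lambda_+-B\eta+\Delta\ge\ell+d$. If $d=0$, then $G\le1$ on all of $\mathbb R$.

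For real $z\le\ell$ we have $\operatorname{sinc}w\ge1$ and $\varphi(z)\ge\varphi(\ell)\ge\rho^{-1/2}$. Each null pair therefore has $G(\lambda_j)\le-x/\rho=-2B$. It follows that $n^{-1}\sum_jG(\mu_j)\le-1$.

For the growth condition, use (3), $|\varphi|\le ce^{c|\operatorname{Im}w|}$, and $(2c+6)v\le(c+3)^2/2+2v^2$. These show that $K=CLe^{(\sqrt L-1)^2/2}$ is admissible. Since $\tau=e^{-L/2}$, we have $6\tau K<1$ for large $L$. So (7) holds.

It remains to bound $\rho$. If $\eta>1/L$, then $\rho\le5\eta$. Otherwise $\Delta-d\le11B/L$, so $cy\ge\sqrt{\Delta L}-C$. The inequality $v/\sinh v\le(1+2v)e^{-v}$ then gives

$$\rho\le32(d+c^{-2})e^{-2cy}\le C\,\mathsf r(L,\Delta).$$

*Part (d).* The case $\Delta=0$ follows from (c). Otherwise, take $u$ from Lemma 6 with $d=\min\{\Delta,(L-1)/\pi^2\}$. Write $\mathsf E=\mathsf E(L,\Delta)$ and $\tilde u=(1-L^{-1/2})u$. We have $\mathsf E-1\le u(0)\le\mathsf E\le L/2$. The oscillation bound therefore gives

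$$|\tilde u-\mathsf E|\le C\sqrt L\quad\text{on }|z|\le B+2.$$

Let $\ell\in[0,B+1]$. Let $\chi$ be a translate of a fixed smooth cutoff, equal to one on $|z-\ell|\le1/2$ and supported in $|z-\ell|\le1$. Apply Hörmander's theorem with $g=\partial\chi/\partial\bar z$ and $\phi=\tilde u+2\log|z-\ell|$.

The function $F=\chi-v$ is entire, so $v$ is continuous. Since $|z-\ell|^{-2}$ is not locally integrable, $v(\ell)=0$. Thus

$$F(\ell)=1,\qquad\int|F|^2e^{-\tilde u}(1+|z|)^{-6}\le e^{-\mathsf E+C\sqrt L}.$$

The sub-mean inequality on unit discs, with the oscillation bound, yields

$$|F(z)|^2\le(1+|z|)^6\exp\{\tilde u(z)-\mathsf E+C\sqrt L\}.\tag{8}$$

Define

$$G(z)=(z-\ell)F(z)\overline{F(\bar z)}\,\operatorname{sinc}^{18}\sqrt{z-\ell}.$$

This function is entire, real on $\mathbb R$, and nonnegative on $[\ell,\infty)$. For some $C_1$ depending only on $B$, it has three further properties.

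1. For $\mu\ge d$, we have $G(\mu)\le e^{-\mathsf E+C_1\sqrt L}$. This follows from (3), (8) and $u(\mu)=0$.
2. It satisfies the growth condition of Lemma 5 with $\tau K=e^{-\mathsf E+C_1\sqrt L}$. To see this, combine (3), (8), $u\le L/2+\Omega$, and $18|\operatorname{Im}\sqrt{z-\ell}|\le L^{-1/2}(\Omega(z)+2\ell)+41\sqrt L$.
3. For $0\le\ell-\mu\le e^{-C_1\sqrt L}$, we have $G(\mu)\le-(\ell-\mu)/4$. Indeed, $|F|\le e^{C\sqrt L}$ on $|z-\ell|\le1$, so Cauchy's estimate gives $|F(\mu)|\ge1/2$. The sinc factor is at least one.

Set $x=30Be^{-\mathsf E+C_1\sqrt L}$. Suppose first that $B\eta+x\le e^{-C_1\sqrt L}$, and take $\ell=\lambda_++x$. Property 3 applies to all null pairs and property 1 to all valid pairs. Hence

$$\frac1n\sum_jG(\mu_j)\le-\frac x{4B}+\tau K<-6\tau K,$$

and (7) proves (d). In the remaining case, $\eta+e^{-\mathsf E}\ge e^{-2C_1\sqrt L}/(30B)$. Then (d) follows from (c) with $\Delta=0$, after enlarging $C$. □

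**Proof of Theorem 3.** *Part (a).* Let $\mathcal R^m$ be the set released at offset $m$. Let $R^m$ be its size and $N^m$ its number of null pairs. The envelope increases with $m$, so these sets decrease.

Suppose tables $S$ and $S'$ differ in one count. Their histograms differ by at most $\sqrt2/n$ in the affected cell. Thus

$$\hat\lambda^{m}(S')\ge\hat\lambda^{m-1}(S)\quad\text{coordinatewise.}\tag{9}$$

For a pair $h$, replace $S_h$ by a value $s$, recompute the envelope at offset $m$, set the $p$-value of $h$ to zero, and run WBH. Let $R_h^m\ge1$ be the largest rejection count over all $s$. It does not depend on $(S_h,\xi_h)$. Taking $s=S_h$ shows $R^m\le R_h^m$.

If $h\in\mathcal R^m$, then $h\in\mathcal R^{m-1}$, so zeroing its $p$-value leaves $R^{m-1}$ unchanged. In that case (9) gives $R_h^m\le R^{m-1}$.

On the event of Theorem 2, $p_h^*\le p_h(\hat\lambda_h^m)$ for all $h$ and $m$. On that event,

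$$\frac{N^m}{R^{m-1}\vee1}\le\sum_{h\in\mathcal H_0}\frac{\mathbb 1\{p_h^*\le q'w_hR_h^m/H\}}{R_h^m}.$$

Given $V$, each null $p_h^*$ is uniform and independent of $R_h^m$. The right side therefore has expectation at most $q'$. Moreover, $N^m\le R^m$ and $1-v\le\log(1/v)$ give

$$\frac{N^m}{R^m\vee1}\le\frac{N^m}{R^{m-1}\vee1}+\log\frac{R^{m-1}\vee1}{R^m\vee1}.$$

Average over $m=1,\dots,J$. The logarithms telescope to at most $\log H$. Off the event of Theorem 2, bound the false discovery proportion by one. Altogether,

$$\mathrm{FDR}\le q'+\frac{\log H}J+\delta+\varepsilon\le q+\varepsilon.$$

*Part (b).* For $s\ge1$, $T_\lambda(s)=\int_0^\lambda v^{s-1}e^{-v}dv/(s-1)!$. Rescaling gives $T_{(1+\zeta)\lambda}(s)\le(1+\zeta)^sT_\lambda(s)$, which is also true at $s=0$.

Let $h\in\mathcal C$. If $S_h<s_H$, then $p_h(\hat\lambda_h^m)\le e^{\zeta s_H}p_h^*$. If $S_h\ge s_H$, then $p_h(\hat\lambda_h^m)\le T_{2B}(s_H)\le q'w_h/H$. So if the oracle releases $k\ge1$ pairs, each of them has $p_h(\hat\lambda_h^m)\le q'w_hk/H$. WBH then releases them all. □

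**Proof of Theorem 4.** We verify (5) for $\|g\|_*\le1$. The function $G$ is a polynomial times $e^{-z}$. Hence both functions $\Phi$ below are bounded on their strips, and the maximum principle applies.

*Part (a).* Replacing $\Delta$ by $\Delta\vee L^{-1}$ shrinks the model and changes $\mathsf r$ by a bounded factor. So assume $\Delta\ge1/L$. Put $\beta=\lambda_0+x+\Delta$ and $v=\sqrt L/2$. On $0\le\operatorname{Im}w\le v$, consider

$$\Phi(w)=\frac{G(\beta+w^2)\,e^{iaw}}{(1-iw/v)^2},\qquad a=\frac{L+\log(C_2L)}{v}=2\sqrt L+o(1).$$

On the real line, $|\Phi|\le1$. On the upper edge, $\Omega(\beta+w^2)\le2v^2=L/2$, so Lemma 7(i) gives $|\Phi|\le1$ for a suitable constant $C_2$. Hence $|\Phi|\le1$ on the strip. Cauchy's estimate gives $|\Phi'(iy)|\le1/y$ for $0<y\le v/2$.

Let $y_1=\sqrt\Delta$, $y_0=\sqrt{\Delta+x}$ and $M(y)=e^{-ay}(1+y/v)^{-2}$. Since $\Phi(iy)=M(y)G(\beta-y^2)$,

$$|M(y_0)G(\lambda_0)-M(y_1)G(\lambda_0+x)|\le\frac{y_0-y_1}{y_1}\le\frac x{2\Delta}.$$

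Take $\theta=M(y_0)/M(y_1)\le1$. Then

$$|\theta G(\lambda_0)-G(\lambda_0+x)|\le\frac{Cx}{\Delta}e^{2\sqrt{\Delta L}},\qquad1-\theta\le\frac{(a+2/v)\,x}{2\sqrt\Delta}\le\frac{Cx}\Delta e^{2\sqrt{\Delta L}}.$$

For $x=c\,\mathsf r(L,\Delta)$ with $c$ small, both are at most $\epsilon_0$. Lemma 7(ii) applies.

*Part (b).* Put $\beta=\lambda_0+1+\Delta$, and use Lemma 6 with $d=\beta$. The hypothesis gives

$$|z|\ge\frac{L-\pi^2\beta}4\ge\frac L{4+\pi^2}\ge\beta\quad\text{on }\Gamma.\tag{10}$$

On $0\le\operatorname{Re}\omega\le\pi/2$, consider

$$\Phi(\omega)=\frac{G(Z(\omega))\,e^{-W(\omega)}}{(1+\omega)^2}.$$

On the left edge, $|\Phi|\le1$ by Lemma 6(i). On the right edge, (10) allows us to use the first bound of Lemma 7(i). With Lemma 6(i), it gives $|\Phi|\le(|Z|+2)/|1+\omega|^2\le L+2$. Therefore

$$|G(z)|\le(L+2)\,|1+\omega|^2e^{u(z)}\quad\text{for }z=Z(\omega)\in D,\ \operatorname{Re}\omega\ge0.$$

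For large $L$, (10) places the disc $|z|\le B+2$ inside $D$. On this disc, $|\omega|\le C$ by Lemma 6(ii), and

$$u\le\mathsf E(L,\beta)+C\sqrt L\le\mathsf E(L,\Delta)+C'\sqrt L .$$

Cauchy's estimate now gives

$$|G(\lambda_0)-G(\lambda_0+x)|\le x\exp\{\mathsf E(L,\Delta)+C''\sqrt L\}.$$

For $x=\exp\{-\mathsf E(L,\Delta)-C\sqrt L\}$ with $C$ large enough, this is at most $\epsilon_0$. Apply Lemma 7(ii) with $\theta=1$. □
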